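# Mixed Alignment Can Replace the Eigengap: Minimax Limits of Knowledge Transfer in Spectral Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a rank-$r$ singular subspace from a noisy $p\times n$ matrix, $n\le p$, when a knowledge matrix approximately spans part of that subspace. Huang et al. (2026) measure the mixing of shared and heterogeneous directions by a nonseparability parameter, which enters their bounds as a bias. We show that mixing also carries information. Our model allows nuisance factors that are orthogonal to the target on both sides, but whose singular values may tie with, interlace or exceed those of the target.

For every spectrum, alignment and knowledge accuracy, we determine the minimax error in the largest principal angle up to constants. The result covers bounded noise, white Gaussian noise with a nuisance rank bound of at least $r$, and correlated sub-Gaussian noise with unrestricted nuisance rank and $n\ge2r$. The rate is governed by a distance to uncontrollability. Given the rank, the nuisance bounds and a calibration of the noise, an explicit spectral estimator attains it adaptively. It can be consistent when every estimator that first projects out the knowledge has error bounded away from zero.

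## 1 Introduction

Embeddings learned from a small disease cohort must separate disease structure from sampling noise and from other systematic variation. In electronic health records, demographics and care utilization can produce factors as strong as those of the disease. External knowledge helps, but it usually describes only a few of the relevant directions. We ask how much it can reveal about the others.

Let $X=U\Lambda^{1/2}V^\top$ be a latent concept-by-patient matrix of rank $r$. Let the knowledge matrix $W$ span $k<r$ directions within distance $\gamma$ of $\operatorname{span}(U)$. Huang et al. (2026) split $U$ into a shared part $UQ_1$ and a heterogeneous part $UQ_2$, and introduce the nonseparability parameter $\delta=\|Q_1^\top\Lambda Q_2\|$. Their estimator, SENT, keeps $W$ and recovers the remaining directions from the projected data $W_\perp^\top\hat X$. Under a gap condition, its error is bounded by a knowledge error, a bias that grows with $\delta$, and a noise term.

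Projection discards something useful. The target is an invariant subspace of $XX^\top$, so if it contains $W$, it also contains $XX^\top W$, $(XX^\top)^2W$, and so on. These vectors add nothing when $\delta=0$. Under mixed alignment they can span the whole target, and can therefore distinguish it from other factors of equal strength. We determine how much of this information survives noise. Our contributions are as follows.

- **Matching bounds for every spectrum and alignment.** We add nuisance factors, orthogonal to the target, to the model of Huang et al. A single $r$-dimensional quantity $\omega$ gives the minimax error in the largest principal angle under the three noise models of Section 2.1. The constants do not depend on the ranks, the dimensions or the condition number.

- **A limit on projection-based transfer.** Suppose the noise is white Gaussian, the knowledge is exact, $k=r-1$, and all target eigenvalues are of order $\lambda$. Allow up to $q\ge r$ nuisance factors with singular values at most $\tau$. The minimax error then has order
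$$1\wedge\left\{\sigma\sqrt{\frac p\lambda}+\frac{\sigma\sqrt{q\lambda}}{(Q_2^\top\Lambda Q_2-\tau^2)_++\delta}\right\}.\tag{1.1}$$
Thus $\delta$ is added to the eigengap. No estimator based on $(W,W_\perp^\top\hat X)$ can do better than (1.1) with $\delta=0$.

- **An adaptive estimator that needs no gap.** Given $r$, the nuisance bounds and the noise calibration, a sum of regularized inverses attains the rate without knowing $\Lambda$, $Q_1$ or $\gamma$. With bounded noise and no nuisance, it satisfies a three-term bound of the SENT type without the gap condition.

The main technical step compares quadratic forms one frequency at a time in the Loewner order. Such comparisons can be summed over any number of frequencies without loss.

Section 2 gives the model and defines $\omega$. Section 3 constructs the estimator, Section 4 states the bounds, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

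### 1.1 Related work

Li et al. (2024) also project out a shared subspace, and attribute the gain to the enlarged eigengap of the projected covariance. Its counterpart in (1.1) is $Q_2^\top\Lambda Q_2-\tau^2$. Ma et al. (2026) analyze the leading eigenvectors of $\hat X\hat X^\top+\kappa WW^\top$. They prove minimax optimality, under suitable conditions, for well-conditioned low-rank sources and targets of equal rank. Example 2 shows that both approaches can fail on a problem whose minimax error tends to zero. Without knowledge, the standard bounds are those of Davis and Kahan (1970), Wedin (1972) and Cai and Zhang (2018).

The smallest invariant subspace containing a given subspace is a classical object. In statistics it is the envelope (Cook, Li and Chiaromonte, 2010), estimated by nonconvex optimization (Cook and Zhang, 2016) or by selecting sample eigenvectors (Zhang, Deng and Mai, 2023). In control theory it is the controllable subspace, and $\omega$ is built from the test of Hautus (1969) and the distance of Eising (1984). Demmel and Kågström (1987) bound the change of this subspace under perturbations that preserve its dimension. Carpraux, Godunov and Kuznetsov (1996) compute first-order condition numbers of Krylov subspaces. We know of no earlier minimax characterization of the kind given here, and no earlier estimator shown to attain it.

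We borrow three ideas. Hautus inequalities are integrated over frequency in observability theory (Burq and Zworski, 2004; Miller, 2005). The noise resolvent is replaced by scalar blocks in the study of spiked matrices (Benaych-Georges and Nadakuditi, 2012). Our tuning rule follows Lepski (1990).

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\mathcal O_{p,r}$ for the $p\times r$ matrices with orthonormal columns. A scalar added to a matrix means that multiple of the identity. For a $p\times n$ matrix $Y$, let $\operatorname{dil}(Y)=\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix}$. The upper left $p\times p$ block of a matrix is $[\cdot]_{11}$. Constants $c,C$ are universal unless stated otherwise.

## 2 Matrix Denoising with Knowledge and Nuisance Factors

### 2.1 Model setup

Let $1\le k<r<n\le p$. We are given a fixed $W\in\mathcal O_{p,k}$ and observe
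$$\hat X=X+N+Z,\qquad X=USV^\top,\qquad U^\top N=0,\quad NV=0.\tag{2.1}$$
Here $U\in\mathcal O_{p,r}$, $V\in\mathcal O_{n,r}$, and $S=\Lambda^{1/2}=\operatorname{diag}(s_1,\dots,s_r)$ with $s_1\ge\dots\ge s_r>0$. We write $\lambda_j=s_j^2$. The target consists of $r$ singular components of the total signal $Y=X+N$, and $N$ collects the others.

Fix an orthogonal matrix $[Q_1\ Q_2]$ with $Q_1\in\mathcal O_{r,k}$. Fix also $\gamma\in[0,1]$, $\tau\in[0,\infty]$ and $1\le q\le n-r$. The class $\mathcal G$ consists of all $(U,V,N)$ in (2.1) with
$$\operatorname{span}(U^\top W)=\operatorname{span}(Q_1),\quad \|\sin\Theta(U,W)\|\le\gamma,\quad \|N\|\le\tau,\quad \operatorname{rank}(N)\le q.$$

The case $\tau=0$ is the model of Huang et al. with a transferable knowledge matrix. For $\tau\le s_r$, the target is a leading singular subspace of a matrix that need not have low rank. For $\tau=\infty$, the strength of the nuisance is unrestricted.

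We consider three noise models. Each has two levels $\varepsilon_0\ge\varepsilon_1>0$.

| Model | Assumptions | $(\varepsilon_0,\varepsilon_1)$ |
|---|---|---|
| Bounded | $Z$ is arbitrary with $\Vert Z\Vert\le\varepsilon$ | $(\varepsilon,\varepsilon)$ |
| Gaussian | $Z$ has i.i.d. $N(0,\sigma^2)$ entries, and $q\ge r$ | $(\sigma\sqrt p,\sigma\sqrt q)$ |
| Sub-Gaussian | $Z=\Sigma_z^{1/2}E$ with $\Vert\Sigma_z\Vert\le\sigma^2$, and $q=n-r\ge r$ | $(\sigma\sqrt p,\sigma\sqrt q)$ |

The third row uses the noise assumption of Huang et al. The entries of $E$ are independent with mean zero and variance one. Their sub-Gaussian norms are bounded by a fixed number, large enough to admit the standard normal law. Constants may depend on this number.

The loss is $\|\sin\Theta(\hat U,U)\|$. The *minimax error* $\mathcal R$ is the infimum of the bounds on this loss that some estimator guarantees uniformly over $\mathcal G$ and the noise model. The guarantee must hold surely for bounded noise, and with probability at least $4/5$ for random noise.

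### 2.2 Nonseparability and controllability

Suppose we tilt the target direction $Uz$ by an angle $\|z\|$ toward an outside direction with singular value $s$. The signal moves by about $\|(S-s)z\|$, and the shared directions move by about $\|Q_1^\top z\|$. This motivates the definitions
$$\omega_s(\varepsilon,\gamma)=\max\big\{\|z\|:\ z\in\mathbb R^r,\ \|z\|\le1,\ \|(S-s)z\|\le\varepsilon,\ \|Q_1^\top z\|\le\gamma\big\},$$
$$\omega=\omega(\varepsilon_0,\varepsilon_1,\gamma)=\max\Big\{\omega_0(\varepsilon_0,\gamma),\ \max_{0\le s\le\tau}\omega_s(\varepsilon_1,\gamma)\Big\}.\tag{2.2}$$

Only values $s\le s_1$ matter, so the maximum is attained. The function $\omega$ is nondecreasing in each argument. Multiplying all arguments by $\kappa\ge1$ multiplies it by at most $\kappa$.

For $\gamma>0$, the number $\omega_s$ is within a factor $\sqrt2$ of
$$1\wedge\frac1{\sigma_{\min}\big([(S-s)/\varepsilon\ \ \ Q_1/\gamma]\big)}.$$
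The minimum of this singular value over $s$ is the distance from the pair $(S/\varepsilon,Q_1/\gamma)$ to an uncontrollable pair (Eising, 1984). We use this only as an interpretation.

**Example 1 (Perfect separation).** If $\delta=0$, then $\operatorname{span}(Q_2)$ contains an eigenvector of $S$. When $\tau\ge s_1$, this gives $\omega=1$ at every noise level, even for exact knowledge.

**Example 2 (Mixed alignment without a gap).** Take bounded noise with $\varepsilon<1/2$. Let $X=\operatorname{diag}(2,1,0)$, $N=\operatorname{diag}(0,0,1)$, $\tau=1$ and $\gamma=0$. Let $W=(\sqrt{1-\beta^2},\beta,0)^\top$ with $\beta^2=\varepsilon/2$. Then $\min_{0\le s\le1}\|(S-s)Q_2\|=\beta$, so $\omega=\sqrt{2\varepsilon}$.

Take $Z=\operatorname{diag}(0,0,\varepsilon)$. For every $\kappa\ge0$, the smaller eigenvalue of the upper $2\times2$ block of $\hat X\hat X^\top+\kappa WW^\top$ is at most
$$Q_2^\top\Lambda Q_2=1+3\varepsilon/2<(1+\varepsilon)^2.$$
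The leading two-dimensional eigenspace therefore contains the third coordinate vector. So PCA ($\kappa=0$), the projection step of SENT ($\kappa=\infty$) and every intermediate penalty all have loss 1.

Now let $Z_{23}=Z_{32}=\varepsilon$ be the only nonzero entries. Then every choice of two singular vectors of $\hat X$ has loss at least $1/\sqrt2$. The estimator below has loss $O(\sqrt\varepsilon)$ for every admissible $Z$.

## 3 Spectral Embedding by Summed Inverses

The estimator scans the possible nuisance singular values. At each one, it scores the directions that behave like singular vectors and are nearly orthogonal to the knowledge. The target is estimated by the directions whose total score is low.

Random noise shifts singular values, so we first calibrate it. Let $\Pi=\operatorname{diag}(\Pi_1,\Pi_2)$, where $\Pi_1$ projects onto the column space of $[Y\ W]$ and $\Pi_2$ onto the row space of $Y$. Put $R_t=(I-\operatorname{dil}(Z)/t)^{-1}$.

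**Assumption 1 (Approximate isotropy).** We are given numbers $\eta_0\ge\eta_1>0$ and probability measures $\mu_1,\mu_2$ on $[0,\eta_0^2]$. Let
$$d_i(t)=\int(1-x/t^2)^{-1}\,d\mu_i(x),\qquad D_t=\operatorname{diag}\big(d_1(t)I_p,\ d_2(t)I_n\big).$$
Then $\|Z\|\le\eta_0$, and $\|\Pi(R_t-D_t)\Pi\|\le\eta_1/t$ for all $t\ge4\eta_0$.

**Lemma 3.1.** *Assumption 1 holds with $\eta_i=C\varepsilon_i$ in each noise model. It holds surely for bounded noise, and with probability at least $1-e^{-2q}$ otherwise. The measures are as follows.*

- *For bounded noise, both are point masses at $0$.*
- *For Gaussian noise, they depend only on $(n,p,\sigma)$.*
- *For sub-Gaussian noise, they are point masses at $0$ and $\operatorname{tr}\Sigma_z$, respectively.*

Define $s(t)=t/\sqrt{d_1(t)d_2(t)}$ for $t\ge4\eta_0$, and set $s(0)=0$. This map undoes the shift. Put $M=\|\hat X\|+\eta_0$, which is an upper bound on $\|Y\|$.

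### 3.1 Step I: Scoring directions

Let $g\in(0,1]$ be a trial value of $\gamma$, and let $h\ge4$ be a trial value of the inverse error. Set $a=hg$, $b_0=h\eta_0$, and $b_t=b=h\eta_1$ for $t>0$. The frequency grid is
$$\mathcal T=\{0\}\cup\big\{t\in\{b_0,\,b_0+b,\,b_0+2b,\dots\}:\ t\le2M,\ s(t)\le\tau\big\}.$$
With $\hat A=\operatorname{dil}(\hat X)$ and $\bar W=\begin{bmatrix}W\\0\end{bmatrix}\in\mathbb R^{(p+n)\times k}$, define
$$\hat L_t=I+\frac{(\hat A-t)^2}{b_t^2}+\frac{\bar W\bar W^\top}{a^2},\qquad \hat H=\sum_{t\in\mathcal T}\big[\hat L_t^{-1}\big]_{11}.\tag{3.1}$$
Let $\hat U_{g,h}$ hold eigenvectors for the $r$ smallest eigenvalues of $\hat H$. Call $(g,h)$ *accepted* if these eigenvalues are all at most $1/20$.

**Proposition 3.2.** *There are universal constants $h_0\ge4$ and $C_1$ such that, under Assumption 1, the following hold for all $g\ge\gamma$ and $h\ge h_0$.*

1. *If $(g,h)$ is accepted, then $\|\sin\Theta(\hat U_{g,h},U)\|\le C_1/h$.*
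2. *If $h\,\omega(\eta_0,\eta_1,g)\le1/800$, then $(g,h)$ is accepted.*

### 3.2 Step II: Adapting to the knowledge

**Algorithm 1.** *Input:* $\hat X$, $W$, $r$, $\tau$ and the calibration of Lemma 3.1.

1. Run Step I for all $g\in\{1,\frac12,\frac14,\dots\}$ with $g\ge\eta_1/(2M)$, and all $h\in\{h_0,2h_0,4h_0,\dots\}$ with $h\le M/\eta_1$.
2. For each $g$, take the largest accepted $h$, and set $\hat U_g=\hat U_{g,h}$ and $\rho_g=C_1/h$. If there is none, take any $\hat U_g$ and set $\rho_g=\infty$.
3. Call $g$ *compatible* if $\|\sin\Theta(\hat U_g,\hat U_{g'})\|\le\rho_g+\rho_{g'}$ for all grid points $g'\ge g$.
4. Return $\hat U=\hat U_{\hat g}$, where $\hat g$ is a compatible value with the smallest $\rho_g$.

**Remark 1.** The algorithm uses $O\{(M/\eta_1)\log(2M/\eta_1)\}$ matrix inversions and eigendecompositions. The measures $\mu_i$ enter only through the cutoff $s(t)\le\tau$. In particular, $\operatorname{tr}\Sigma_z$ is needed only when $0<\tau<\infty$.

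## 4 Theoretical Results

### 4.1 Deterministic bounds

**Theorem 4.1 (Bounded noise).** *For every choice of $(\Lambda,Q_1,\gamma,\tau,q)$,*
$$\omega/2\le\mathcal R\le C\omega,$$
*and Algorithm 1 attains the upper bound.*

*If $\omega\le c$, the same bounds hold when the Frobenius norm is used for the loss, for the constraints on $Z$ and $\sin\Theta(U,W)$, and in step 3 of the algorithm.*

The lower bound applies even to estimators that know $(\Lambda,Q_1,\gamma)$. Dropping the knowledge constraint in (2.2) gives $\omega\le\varepsilon/(s_r-\tau)_+$. Hence poor knowledge never makes the guarantee worse in order than Wedin's bound.

**Corollary 4.2 (No nuisance).** *Let the noise be bounded, let $\tau=0$, and put $\lambda_{Q_2,\min}=\lambda_{\min}(Q_2^\top\Lambda Q_2)$. Then*
$$\omega\le\min\left\{\gamma+\frac{\delta\gamma}{\lambda_{Q_2,\min}}+\frac{\varepsilon}{\sqrt{\lambda_{Q_2,\min}}},\ \frac{\varepsilon}{\sqrt{\lambda_r}}\right\}.$$

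**Remark 2.** Theorem 4.1 of Huang et al. has three analogous terms. Its bias has denominator $\lambda_{Q_2,\min}-\gamma^2\|Q_1^\top\Lambda Q_1\|$, which is required to exceed $2\delta\gamma$. Corollary 4.2 needs neither the subtraction nor the condition. Their lower bound concerns a different class, indexed by the three terms themselves, so the two results do not conflict.

The next result determines the most that $k$ knowledge directions can achieve against nuisance of arbitrary strength.

**Corollary 4.3 (Best alignment).** *Let the noise be bounded, let $\tau=\infty$, and put $\Delta_k=\min_{i\le r-k}(s_i-s_{i+k})$. Then*
$$\inf_{Q_1\in\mathcal O_{r,k}}\mathcal R\ \asymp\ 1\wedge\left(\gamma\sqrt{\frac rk}+\frac{\varepsilon}{\Delta_k}\right).$$
*This order is attained when the columns of $Q_1$ are the normalized indicators of the residue classes modulo $k$.*

A single well-mixed vector can thus determine a rank-$r$ subspace with error $O(\gamma\sqrt r+\varepsilon/\Delta_1)$. By Example 1, even $r-1$ perfectly separated vectors leave an error of at least $1/2$.

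### 4.2 Statistical bounds

**Theorem 4.4 (Random noise).** *In the Gaussian and sub-Gaussian models of Section 2.1,*
$$\mathcal R\asymp\omega=\omega(\sigma\sqrt p,\sigma\sqrt q,\gamma).$$
*Algorithm 1, calibrated as in Lemma 3.1, has loss at most $C\omega$ with probability at least $1-e^{-2q}$. Under white Gaussian noise, every estimator has loss at least $\omega/23$ with probability at least $1/4$ at some member of $\mathcal G$.*

The number of concepts $p$ enters only at frequency zero. Separating the target from the nuisance costs only $\sigma\sqrt q$, although $\|Z\|$ can be of order $\sigma\sqrt p$.

**Corollary 4.5 (The cost of projection).** *In the Gaussian model, let $\gamma=0$, $k=r-1$ and $\lambda\le\lambda_r\le\lambda_1\le C_0\lambda$. The following hold with constants depending only on $C_0$.*

1. *The minimax error has the order (1.1).*
2. *Among estimators that depend only on $(W,W_\perp^\top\hat X)$, the minimax error is at least of the order (1.1) with $\delta$ replaced by $0$.*

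In this setting, relative mixing $\delta/\lambda\gtrsim\sqrt{q/p}$ preserves the nuisance-free rate $\sigma\sqrt{p/\lambda}$ against nuisance of any strength. Projection-based estimators are inconsistent as soon as $\tau^2\ge Q_2^\top\Lambda Q_2$.

## 5 Conclusion and Discussion

Nonseparability has two effects. It passes errors in the knowledge on to the heterogeneous directions, as Huang et al. found. It also lets the knowledge identify those directions when their singular values cannot. The quantity $\omega$ accounts for both, and the resulting rate cannot be improved beyond constants.

Our results concern the concept subspace, with $r$ known, and the constants are not optimized for practice. Under random noise they determine the Frobenius rate only for bounded $r$. As in Section 4 of Huang et al., we take the transferable matrix $W$ as given. Selecting it from raw knowledge in the presence of nuisance factors is not addressed here.

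## Supplementary Material

### S1 Lower bounds in Theorems 4.1 and 4.4

**Construction.** Take $z\in\mathbb R^r$ with $0<\|z\|\le1/\sqrt2$ and $\|Q_1^\top z\|\le\gamma/\sqrt2$. Put $\Gamma=(I-zz^\top)^{1/2}$. For $\xi\in\{\pm m^{-1/2}\}^m$, let
$$U_\xi=\begin{bmatrix}\Gamma\\ \xi z^\top\\0\end{bmatrix}\in\mathcal O_{p,r}.$$

Bounded noise and white Gaussian noise are invariant under rotations of $\mathbb R^p$. We may therefore assume that $\operatorname{span}(W)$ consists of the vectors $w=(\Gamma^{-1}x,0)$ with $x\in\operatorname{span}(Q_1)$. For such a vector, $U_\xi^\top w=x$ and
$$\|w\|^2-\|x\|^2=\frac{(z^\top x)^2}{1-\|z\|^2}\le\gamma^2\|x\|^2.$$
So every $U_\xi$ satisfies both knowledge constraints. At most one principal angle is nonzero, so the Frobenius constraint also holds.

Let $\alpha=\|z\|\sqrt{1-\|z\|^2}$. Coordinates $r+1,\dots,r+m$ of $U_\xi U_\xi^\top(z/\|z\|,0)$ equal $\alpha\xi$. If $\hat y$ denotes the same coordinates computed from an estimator $\hat U$, then
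$$\|\sin\Theta(\hat U,U_\xi)\|=\|\hat U\hat U^\top-U_\xi U_\xi^\top\|\ge\|\hat y-\alpha\xi\|.\tag{S.1}$$

For $m\le q$ and $0\le s\le\tau$, let $J$ be the $p\times n$ matrix with $I_{r+m}$ in its upper left corner and zeros elsewhere. Set
$$V_\xi=J^\top U_\xi,\qquad N_\xi=s(J-U_\xi V_\xi^\top).$$
Then $U_\xi^\top N_\xi=0$, $N_\xi V_\xi=0$, $\|N_\xi\|=s$ and $\operatorname{rank}(N_\xi)\le m$. These triples belong to $\mathcal G$.

The total signal is $Y_\xi=sJ+U_\xi(S-s)V_\xi^\top$. Its blocks that depend on $\xi$ are $\Gamma(S-s)z\xi^\top$, the transpose of that block, and $\{z^\top(S-s)z\}\xi\xi^\top$. Since $\|\xi\xi^\top-\xi'\xi'^\top\|_{\rm F}^2\le2\|\xi-\xi'\|^2$,
$$\|Y_\xi-Y_{\xi'}\|_{\rm F}\le2\|(S-s)z\|\,\|\xi-\xi'\|.\tag{S.2}$$

**Bounded noise.** Let $(s,z_*)$ attain $\omega$, which is positive because $k<r$. Take $z=z_*/\sqrt2$ and $m=1$. The midpoint of $Y_{+1}$ and $Y_{-1}$ is at Frobenius distance $\sqrt2\|\Gamma(S-s)z\|\le\varepsilon$ from each. It is therefore a possible observation under both. By (S.1), one of the two losses is at least $\alpha\ge\omega/2$. This proves the lower bound for both norms.

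**Gaussian noise.** Let $z_*$ attain $\omega$, and take $z=z_*/8$. Neighboring vertices of the cube satisfy $\|\xi-\xi'\|=2/\sqrt m$. There are two cases.

- If the second term of (2.2) attains the maximum at $s$, take $m=q$. By (S.2), neighboring signals are at Frobenius distance at most $\sigma/2$.
- Otherwise take $m=p-r\ge p/2$, $N=0$ and a fixed $V$. Neighboring signals are at distance $2\|Sz\|/\sqrt m\le\sigma/2$.

By Pinsker's inequality, neighboring laws are within $1/4$ in total variation. We now apply Assouad's argument. Draw $\xi$ uniformly, and let $f$ be the fraction of coordinates in which the signs of $\hat y$ and $\xi$ differ. Each sign is wrong with probability at least $3/8$. Hence $\mathbb Ef\ge3/8$ and $\mathbb P(f\ge1/8)\ge1/4$.

On this event, (S.1) is at least $\alpha/\sqrt8\ge\omega/23$. The sub-Gaussian model contains white Gaussian noise, so the bound applies there too. ∎

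### S2 Proof of Proposition 3.2

**Preliminaries.** For $t\ge4\eta_0$, the definition of $d_i$ gives $1\le d_i\le16/15$ and $0\le-td_i'\le1/7$. Hence
$$t/2\le s(t)\le t,\qquad 1/2\le s'(t)\le2.$$
The values $s(t)$ at positive grid points are therefore $b/2$-separated. For real $x$ and $\theta\ge1$, it follows that
$$\sum_{t\in\mathcal T}\frac1{\theta^2+(x-s(t))^2/b_t^2}\le\frac1{\theta^2}+2\sum_{i\ge0}\frac1{\theta^2+i^2/4}\le\frac{10}\theta.\tag{S.3}$$

Let $A=\operatorname{dil}(Y)$, $P=\operatorname{diag}(UU^\top,VV^\top)$ and $K=P\bar W$. The population version of (3.1) is
$$L_t=I+\frac{(A-s(t))^2}{b_t^2}+\frac{KK^\top}{a^2},\qquad H=\sum_{t\in\mathcal T}[L_t^{-1}]_{11}.$$
By (2.1), $P$ commutes with $A$, and it also commutes with $KK^\top$. So $UU^\top$ commutes with $H$. Dropping $KK^\top$ from $L_t$ and applying (S.3) gives
$$\sum_{t\in\mathcal T}L_t^{-1}\preceq10I.\tag{S.4}$$

**Step 1: Comparison at one frequency.** Fix a positive $t\in\mathcal T$, and write $s=s(t)$, $R=R_t$, $D=D_t$ and $\Pi^\perp=I-\Pi$. Since $t\ge h\eta_0$, each of $R^{\pm1}$, $D^{\pm1/2}$ and $t/s$ is within $C/h$ of the identity. The same is therefore true of
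$$T_t=D^{1/2}+\Pi^\perp R\,\Pi D^{-1/2}.$$

The matrices $D$ and $\Pi$ commute. Moreover,
$$R(\hat A-t)=RA-t,\qquad A=\Pi A\Pi,\qquad AD^{1/2}=(t/s)D^{-1/2}A.$$
These relations give the identity
$$R(\hat A-t)T_t=t\,\Pi(R-D)\Pi D^{-1/2}+\frac ts\big(RD^{-1/2}\Pi+D^{1/2}\Pi^\perp\big)(A-s),$$
since both sides expand to $(t/s)RD^{-1/2}A-tT_t$. By Assumption 1, the first term on the right has norm at most $\eta_1=b/h$. Thus, for every $w$,
$$\frac{\|(\hat A-t)T_tw-(A-s)w\|}{b}\le\frac Ch\left(\|w\|+\frac{\|(A-s)w\|}{b}\right).$$

Next, $\bar W^\top\Pi^\perp=0$ gives $\bar W^\top T_t=\sqrt{d_1(t)}\,\bar W^\top$. Also $\|\bar W-K\|\le\gamma\le a/h$. Hence
$$\frac{\|\bar W^\top T_tw-K^\top w\|}{a}\le\frac Ch\left(\|w\|+\frac{\|K^\top w\|}{a}\right).$$

The form $w^\top L_tw$ is the squared norm of the vector $(w,\ (A-s)w/b,\ K^\top w/a)$. The last two bounds and $\|T_t-I\|\le C/h$ therefore place $T_t^\top\hat L_tT_t$ between $(1-C/h)L_t$ and $(1+C/h)L_t$. For $h_0$ large enough, inversion gives
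$$(1-C/h)\,T_tL_t^{-1}T_t^\top\preceq\hat L_t^{-1}\preceq(1+C/h)\,T_tL_t^{-1}T_t^\top.\tag{S.5}$$
At $t=0$, (S.5) holds with $T_0=I$, because $\|\hat A-A\|\le b_0/h$.

**Step 2: Summation.** For a family of vectors $(v_t)_{t\in\mathcal T}$, define the norm
$$\|(v_t)\|_*=\Big(\sum_tv_t^\top L_t^{-1}v_t\Big)^{1/2}.$$
By (S.4), $\|(c(t)v)\|_*\le\sqrt{10}\,\|v\|\sup_t|c(t)|$ for any scalars $c(t)$ and any fixed vector $v$.

For a unit vector $w$ and $t>0$, the Neumann series for $R_t$ gives
$$T_t^\top w-w=(D_t^{1/2}-I)w+\sum_{j\ge1}t^{-j}D_t^{-1/2}\,\Pi\operatorname{dil}(Z)^j\,\Pi^\perp w.$$
Split each term into its first $p$ and last $n$ coordinates, on which $D_t$ is scalar. This writes the difference as $\sum_ic_i(t)w_i$, where the $w_i$ do not depend on $t$ and $c_i(0)=0$. Since $\|Z\|/t\le1/h$,
$$\sum_i\|w_i\|\sup_t|c_i(t)|\le C/h.$$

By the triangle inequality, $\|(T_t^\top w)\|_*$ differs from $\|(w)\|_*\le\sqrt{10}$ by at most $C/h$. Sum (S.5) over $t$ and take $w=(x,0)$. We obtain
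$$\|\hat H-H\|\le C_2/h\tag{S.6}$$
for a universal $C_2$. Enlarge $h_0$ so that $C_2/h_0\le1/40$.

**Step 3: Directions outside the target have high scores.** On the range of $I-P$, the matrix $KK^\top$ vanishes and $A$ equals $\operatorname{dil}(N)$. So on $\operatorname{span}(U)^\perp$ we have $H=\varphi\{(NN^\top)^{1/2}\}$, where
$$\varphi(x)=\frac12\sum_{t\in\mathcal T}\sum_{\pm}\frac1{1+(x\pm s(t))^2/b_t^2}.$$

Let $0\le x\le\|N\|\le\tau\wedge M$. If $x\le b_0$, the term $t=0$ gives $\varphi(x)\ge1/2$. Otherwise, take the last $t\in\{b_0,b_0+b,\dots\}$ with $s(t)\le x$. Then $t\le2x\le2M$, so $t\in\mathcal T$. Also $x-s(t)\le2b$, so $\varphi(x)\ge1/10$. Thus $H_\perp=U_\perp^\top HU_\perp\succeq I/10$.

Suppose $(g,h)$ is accepted. Then $\hat H\hat U_{g,h}=\hat U_{g,h}\Xi$ with $\Xi\preceq I/20$. The matrix $B=U_\perp^\top\hat U_{g,h}$ satisfies
$$H_\perp B-B\Xi=F,\qquad F=U_\perp^\top(H-\hat H)\hat U_{g,h}.$$
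As in the Davis–Kahan theorem, $B=\int_0^\infty e^{-uH_\perp}Fe^{u\Xi}\,du$. Hence $\|B\|\le20\|\hat H-H\|$, and likewise in the Frobenius norm. This proves part 1 with $C_1=20C_2$.

**Step 4: Target directions have low scores.** Put $\omega_*=\omega(\eta_0,\eta_1,g)$ and $\theta=1/(h\omega_*)\ge800$. Since $\omega_*<1$, the constraint $\|z\|\le1$ in (2.2) is inactive. By scaling, for every $z\in\mathbb R^r$ and $t\in\mathcal T$, with $s=s(t)$,
$$\frac{\|(S-s)z\|^2}{b_t^2}+\frac{\|Q_1^\top z\|^2}{a^2}\ge\theta^2\|z\|^2.$$

Let $w=(Uz,Vy)$. Expanding coordinatewise gives
$$\|(A-s)w\|^2=\|Sy-sz\|^2+\|Sz-sy\|^2\ge\|(S-s)z\|^2.$$
The knowledge constraints give
$$\|K^\top w\|^2=\|W^\top Uz\|^2\ge(1-\gamma^2)\|Q_1^\top z\|^2\ge\|Q_1^\top z\|^2-a^2\|z\|^2.$$

So $w^\top L_tw$ is at least $\theta^2\|z\|^2$ and at least $\|(S-s)z\|^2/b_t^2$, whatever $y$ is. Average these two bounds and minimize over $y$. The Schur complement formula on the range of $P$ then yields
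$$U^\top[L_t^{-1}]_{11}U\preceq2\left(\theta^2+\frac{(S-s(t))^2}{b_t^2}\right)^{-1}.$$
By (S.3), $U^\top HU\preceq(20/\theta)I\preceq I/40$. By (S.6), $U^\top\hat HU\preceq I/20$. The Courant–Fischer theorem shows that $(g,h)$ is accepted. ∎

### S3 Upper bounds in Theorems 4.1 and 4.4

Work on the event of Lemma 3.1. Put $\bar\omega=\omega(\eta_0,\eta_1,\gamma)\le C\omega$. Let $g_*$ be the smallest grid value with $g_*\ge\gamma$, so that $g_*\le\max(2\gamma,\eta_1/M)$. We claim that
$$\bar\omega\ge\eta_1/M,\qquad \omega(\eta_0,\eta_1,g_*)\le3\bar\omega.\tag{S.7}$$

For $0\le s\le s_1$ we have $\|S-s\|\le M$. Any vector in $\operatorname{span}(Q_2)$ of length $\eta_1/M$ is therefore feasible, which proves the first claim.

The second claim follows by scaling if $g_*\le2\gamma$. Otherwise, let $z$ be feasible for $\omega_s(\eta_i,\eta_1/M)$. Then $z'=Q_2Q_2^\top z$ satisfies $\|(S-s)z'\|\le2\eta_i$ and $Q_1^\top z'=0$. Hence $\|z\|\le2\bar\omega+\eta_1/M\le3\bar\omega$.

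If $\bar\omega>1/(2400h_0)$, the upper bound is trivial because the loss is at most 1. Otherwise, by (S.7), the grid contains an $h$ between $1/(4800\bar\omega)$ and $1/(2400\bar\omega)$. Proposition 3.2 shows that $(g_*,h)$ is accepted, so $\rho_{g_*}\le C\bar\omega$.

Every $\hat U_g$ with $g\ge g_*$ has loss at most $\rho_g$. Thus $g_*$ is compatible, and $\rho_{\hat g}\le\rho_{g_*}$. If $\hat g\ge g_*$, the loss of $\hat U$ is at most $\rho_{\hat g}$. If $\hat g<g_*$, compatibility bounds it by $\rho_{\hat g}+2\rho_{g_*}$. In both cases it is at most $C\omega$.

**The Frobenius case.** The assumption $\omega\le c$ excludes the trivial case above. It remains to prove (S.6) in the Frobenius norm, enlarging $C_2$ if necessary.

Here $s(t)=t$. Write $L_t=I+J_t^\top J_t$, where $J_t$ stacks $(A-t)/b_t$ and $K^\top/a$. Define $\hat J_t$ in the same way from $\hat L_t$. The difference $\Delta=\hat J_t-J_t$ is the same for all $t>0$, and $\|\Delta\|_{\rm F}\le C/h$. We have
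$$L_t^{-1}-\hat L_t^{-1}=\hat L_t^{-1}\hat J_t^\top\Delta L_t^{-1}+\hat L_t^{-1}\Delta^\top J_tL_t^{-1}.$$

Summed over $t>0$, the first term is the block row $(\hat L_t^{-1}\hat J_t^\top)_t$ times the block column $(\Delta L_t^{-1})_t$. Its Frobenius norm is at most
$$\Big\|\sum_t\hat L_t^{-1}\Big\|^{1/2}\,\|\Delta\|_{\rm F}\,\Big\|\sum_tL_t^{-2}\Big\|^{1/2}\le10\|\Delta\|_{\rm F},$$
because (S.4) also holds for $\hat L_t$. The second term is bounded in the same way after transposition. The same argument applies to the single frequency $t=0$. ∎

### S4 Proof of Lemma 3.1

We use the following standard facts (Vershynin, 2018).

- The unit sphere in dimension $d$ has a $1/4$-net of size at most $9^d$. An operator norm is at most twice the maximum of the bilinear form over such nets. For a symmetric matrix, the absolute value of the quadratic form suffices.
- An $L$-Lipschitz function of i.i.d. $N(0,\sigma^2)$ variables is within $L\sigma u$ of its mean, except with probability $2e^{-u^2/2}$. For Gaussian $Z$, $\mathbb E\|Z\|\le\sigma(\sqrt p+\sqrt n)$.
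- Let $x$ have independent, centered, uniformly sub-Gaussian coordinates of variance one. Each of the bounds $|v^\top x|\le C\|v\|\sqrt u$ and $|x^\top\Sigma x-\operatorname{tr}\Sigma|\le C(\|\Sigma\|_{\rm F}\sqrt u+\|\Sigma\|u)$ fails with probability at most $2e^{-u}$.

**Bounded noise.** Take $\eta_0=\eta_1=2\varepsilon$. Then $D_t=I$ and $\|R_t-I\|\le2\varepsilon/t$.

**Gaussian noise.** Let $\ell=5\sigma\sqrt p$. Let $Z_c$ be the Frobenius projection of $Z$ onto the operator-norm ball of radius $\ell$. This map is 1-Lipschitz and commutes with left and right rotations. Also $Z_c=Z$, except with probability at most $e^{-2q}/2$.

Let $\mu_1$ and $\mu_2$ be the expected spectral distributions of $Z_cZ_c^\top$ and $Z_c^\top Z_c$. By invariance,
$$\mathbb E\,(I-\operatorname{dil}(Z_c)/t)^{-1}=D_t.$$

For a unit vector $w$, the function $w^\top\operatorname{dil}(Z_c)^jw$ is $j\ell^{j-1}$-Lipschitz in $Z$. The fixed projection $\Pi$ has rank at most $2(r+q)+k\le5q$. A net argument gives, for each $j\ge1$,
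$$\big\|\Pi\{\operatorname{dil}(Z_c)^j-\mathbb E\operatorname{dil}(Z_c)^j\}\Pi\big\|\le Cj\ell^{j-1}\sigma\sqrt{q+j},$$
except with probability $2^{-j-1}e^{-2q}$. Multiply by $t^{-j}$ and sum over $j$. The result is at most $C\sigma\sqrt q/t$, simultaneously for all $t\ge4\ell$.

**Sub-Gaussian noise.** Put $\nu=\operatorname{tr}\Sigma_z\le\sigma^2p$. Since $\operatorname{rank}(\Pi_1)\le2n$, net arguments give
$$\|\Pi_1Z\|\le C\sigma\sqrt n,\qquad\|Z^\top Z-\nu I\|\le C\sigma^2\sqrt{np},$$
except with probability $e^{-2n}$. For the second bound, apply the quadratic form inequality to $x=Ey$ for each unit $y$ in the net. That bound also implies $\|Z\|\le C\sigma\sqrt p$.

With $G=(I-Z^\top Z/t^2)^{-1}$, we have
$$R_t=\begin{bmatrix}I+ZGZ^\top/t^2&ZG/t\\GZ^\top/t&G\end{bmatrix}.$$
For $t\ge4\eta_0$, it follows that
$$\|\Pi(R_t-D_t)\Pi\|\le C\left(\frac{\sigma^2n}{t^2}+\frac{\sigma\sqrt n}t+\frac{\sigma^2\sqrt{np}}{t^2}\right)\le\frac{C\sigma\sqrt n}t.$$
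Finally, $n\le2q$. ∎

### S5 Proofs of the corollaries

**Corollary 4.2.** Let $z$ be feasible. Put $z_i=Q_i^\top z$ and $\Lambda_{ij}=Q_i^\top\Lambda Q_j$. Completing the square gives
$$\varepsilon^2\ge z^\top\Lambda z\ge\lambda_{Q_2,\min}\,\|z_2+\Lambda_{22}^{-1}\Lambda_{21}z_1\|^2.$$
Together with $\|z_1\|\le\gamma$, this proves the first bound. The second follows from $\lambda_r\|z\|^2\le\varepsilon^2$. ∎

**Corollary 4.3.** By Theorem 4.1, it suffices to bound $\omega$.

For any $Q_1$, some row has squared norm at most $k/r$. If this is row $i$, take $z$ along the $i$th coordinate and $s=s_i$. This gives $\omega\ge1\wedge\gamma\sqrt{r/k}$.

Next let $i$ attain $\Delta_k$. Some nonzero $z$ supported on $\{i,\dots,i+k\}$ satisfies $Q_1^\top z=0$. Taking $s=s_i$ gives $\omega\ge1\wedge(\varepsilon/\Delta_k)$.

For the upper bound, assume $\Delta_k>0$ and use the stated $Q_1$. Fix $s$ and a residue class $\mathcal I$, so that $|\mathcal I|\le2r/k$. The values $s_i$ with $i\in\mathcal I$ are $\Delta_k$-separated. If $i_0$ indexes the one nearest to $s$, then
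$$\sum_{i\in\mathcal I\setminus\{i_0\}}(s_i-s)^{-2}\le\frac2{\Delta_k^2}\sum_{j\ge1}(j-\tfrac12)^{-2}=\frac{\pi^2}{\Delta_k^2}.$$
By Cauchy–Schwarz,
$$\|z_{\mathcal I}\|\le\Big|\sum_{i\in\mathcal I}z_i\Big|+2\sum_{i\in\mathcal I\setminus\{i_0\}}|z_i|\le\Big|\sum_{i\in\mathcal I}z_i\Big|+\frac{2\pi}{\Delta_k}\|\{(S-s)z\}_{\mathcal I}\|.$$
Taking the Euclidean norm over the classes gives $\omega\le\gamma\sqrt{2r/k}+2\pi\varepsilon/\Delta_k$. ∎

**Corollary 4.5.** Here $Q_2$ is a unit vector. Put $\lambda_Q=Q_2^\top\Lambda Q_2$. Since $\gamma=0$,
$$\omega_s(\varepsilon,0)=1\wedge\frac{\varepsilon}{\|(S-s)Q_2\|}.$$
For $0\le s\le s_1$, all eigenvalues of $S+s$ are of order $\sqrt\lambda$. Hence
$$\lambda\|(S-s)Q_2\|^2\asymp\|(\Lambda-s^2)Q_2\|^2=(\lambda_Q-s^2)^2+\delta^2.$$
Minimizing over $s\le\tau\wedge s_1$ and applying Theorem 4.4 proves part 1.

For part 2, note that $\operatorname{span}(W)=\operatorname{span}(UQ_1)$. Therefore
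$$W_\perp^\top X=\sqrt{\lambda_Q}\,W_\perp^\top uv^\top,\qquad u=UQ_2,\quad v=VSQ_2/\sqrt{\lambda_Q}.$$
Over $\mathcal G$, the vector $u$ ranges over all unit vectors orthogonal to $W$. The vector $v$ ranges over all unit vectors in $\operatorname{span}(V)$, which is an arbitrary $r$-dimensional subspace. The constraints on $N$ involve only $\operatorname{span}(U)$ and $\operatorname{span}(V)$.

So the set of possible pairs $(\operatorname{span}(U),W_\perp^\top Y)$ depends on $(\Lambda,Q_1)$ only through $\lambda_Q$. Replace $\Lambda$ by
$$Q_1Q_1^\top\Lambda Q_1Q_1^\top+\lambda_QQ_2Q_2^\top$$
and change basis to diagonalize it. This preserves $\lambda_Q$, keeps all eigenvalues in $[\lambda,C_0\lambda]$, and sets $\delta=0$. An estimator based on $(W,W_\perp^\top\hat X)$ has the same worst-case performance over the old and new classes. The lower bound of part 1 for the new class proves part 2. ∎
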